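# The Advantage of Intersectional Constraints Under Bounded Implicit Bias: Exact Ratios and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Pradelski, and Vishnoi showed that lower bounds on the intersections of groups can recover almost all the utility that a selection process loses to implicit bias. Lower bounds on the groups alone in general cannot. We determine how large this advantage can be, for independent and identically distributed utilities and multiplicative bias, in the limit of a large pool.

Suppose no candidate is discounted by more than a factor $B$. Then the best non-intersectional constraints recover at least a $1/S(B)$ fraction of the optimal utility, where $S$ is Specht's ratio. This holds for any number of groups and any continuous distribution with finite mean, and the constant is optimal over such instances. We also find the exact worst case of proportional constraints, which use only the group sizes. For $B=2$ the two guarantees are about 94% and 91%.

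When the number of groups is part of the input, it is NP-hard in the worst case to beat $1/S(B)$ by any constant, even if almost perfect non-intersectional constraints exist. If $B$ may be a large constant, it is likewise NP-hard to beat a lottery. The latter holds for every such distribution, every selection rate, and every nontrivial bias per group.

## 1 Introduction

*Implicit bias* leads evaluators to underestimate members of certain groups. In hiring and admissions this harms the candidates, and it also harms the institution, which passes over people it would have preferred. A common remedy is to require a minimum number of selections from each affected group, as the Rooney Rule does.

Kleinberg and Raghavan [12] modeled bias as a factor that multiplies a candidate's *latent utility*, and showed that the Rooney Rule can raise the latent utility of the selection. Celis, Mehrotra, and Vishnoi [6] showed that, with one affected group, a suitable lower bound recovers nearly all of it. They also extended the model to overlapping groups, where the factors of a candidate's groups multiply.

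*Intersectionality* changes this picture. Mehrotra, Pradelski, and Vishnoi [14] compared *non-intersectional* constraints, which place one lower bound on each group, with *intersectional* constraints, which place one on each combination of groups. Intersectional constraints recover a fraction of the optimal utility that tends to 1 as the pool grows. Non-intersectional constraints can stay bounded away from 1. With two groups, uniform utilities, and bias tending to infinity, they may recover only 8/9.

These results leave the size of the advantage open. They do not say how much can be lost when there are many groups, or when the bias is moderate. Nor do they say whether a policy maker facing many groups can recognize the populations in which non-intersectional constraints suffice.

> *For a given amount of bias, how much utility can non-intersectional constraints guarantee, and can a policy maker efficiently do better when the population allows it?*

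### 1.1 Our Contributions

We work in the model of [14], with multiplicative bias and independent, identically distributed utilities, and let the pool size tend to infinity. Suppose no candidate's utility is discounted by more than a factor $B$.

We show that the worst-case ratio of the best non-intersectional constraints, over all group structures, distributions, and selection rates, is exactly $1/S(B)$ (Theorem 3.1). Here
$$S(B)=\frac{(B-1)\,B^{1/(B-1)}}{e\ln B}$$
is Specht's ratio [18], the constant in the reverse inequality of arithmetic and geometric means. The constraints that attain this guarantee depend on the bias, the distribution, and the intersection sizes. We therefore also determine the exact worst case of proportional constraints, which depend on none of them (Theorem 3.2).

Next, we show that $1/S(B)$ is also the computational threshold. For a suitable distribution and selection rate, it is NP-hard to distinguish populations where non-intersectional constraints achieve $1-\varepsilon$ from those where none achieve more than $1/S(B)+\varepsilon$ (Theorem 3.3).

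If candidates may belong to a large constant number of groups, no special distribution is needed. For every continuous distribution with finite mean, every selection rate, and every bias $\beta<1$ per group, it is NP-hard to distinguish ratio $1-\varepsilon$ from a ratio within $\varepsilon$ of a lottery's (Theorem 3.4). This is tight, since every feasible constraint does at least as well as a lottery.

Finally, for uniform utilities, we show that the fourth-order dependence on the bias in [14, Theorem 3.1] cannot be improved for any number of groups (Proposition 3.6).

### 1.2 Related Work

**Selection under bias.** The closest work is [14]. Its upper bounds on the utility ratio are proved for two groups. For two groups it also ties near-optimal recovery to the vanishing of one explicit expression [14, Theorem 3.4 and Section 5.6]. Our hardness results show that, unless P = NP, no efficient test for approximate recovery exists when there are many groups. Constraints have also been studied under unequal noise [9] and in multiwinner voting [3]. We know of no earlier tight guarantee for non-intersectional constraints in terms of the size of the bias.

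**Overlapping groups.** Carvalho, Pradelski, and Williams [5] show that non-intersectional policies generically fail to give proportional representation. Barnabò et al. [2] design intersectional policies that trade observed scores against parity. These works concern representation, whereas we measure latent utility. Mathioudakis et al. [13] observe that a quota for one group is equivalent to a score bonus. Lemma 5.2 is the version of this equivalence for overlapping groups.

**Complexity.** Checking whether overlapping lower bounds can be satisfied is NP-hard [14], as is finding a scoring function that meets such bounds [4]. Our obstruction is different. In the large-pool limit, the decision maker solves a concave maximization problem, and the hard task is choosing the constraints.

Our reductions use known ideas. Hypergraph gaps like the one in Lemma 5.5 go back to Dinur et al. [8]; we prove the weighted, robust form that we need. Encoding Label Cover by approximate linear equations, and amplifying with random signed sums, comes from Guruswami and Raghavendra [11]. Here the equations must be realized by group memberships, and the bias model dictates their right-hand sides.

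## 2 Model

*Notation.* We write $[k]=\{1,\dots,k\}$, and $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

### 2.1 Candidates, Groups, and Bias

There are $m$ candidates and $p$ groups $G_1,\dots,G_p$. For $\sigma\subseteq[p]$, the *intersection* $I_\sigma$ consists of the candidates who belong to exactly the groups in $\sigma$. An *instance* has four parts:

- A *population* $\pi$, which is a rational probability distribution on subsets of $[p]$. We set $|I_\sigma|=\pi_\sigma m$. Throughout, $\sigma$ ranges over the support of $\pi$.
- Bias parameters $\beta_1,\dots,\beta_p\in(0,1]$. We put $\beta_\sigma=\prod_{\ell\in\sigma}\beta_\ell$.
- A *utility distribution* $\mathcal D$ on $[0,\infty)$, always assumed to have a density and a finite mean.
- A rational *selection rate* $\eta\in(0,1)$. The number of candidates selected is $n=\eta m$.

The pool size $m$ ranges over the integers for which all $\pi_\sigma m$ and $\eta\pi_\sigma m$ are integers. Latent utilities $w_i$ are drawn independently from $\mathcal D$. A candidate $i\in I_\sigma$ has *observed utility* $\beta_\sigma w_i$. For $B>1$, the instance is *$B$-bounded* if $\beta_\sigma\ge 1/B$ on the support of $\pi$.

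### 2.2 Constraints and the Utility Ratio

A non-intersectional constraint $L\in\mathbb Z_{\ge0}^p$ requires at least $L_\ell$ selections from each $G_\ell$. We consider only satisfiable constraints. The decision maker selects $n$ candidates to maximize total observed utility subject to $L$. The *utility ratio* $\mathscr R_m(L)$ is the expectation of the latent utility of this selection divided by that of the best $n$ candidates.

Fix the instance and let $m\to\infty$. Section 5.1 gives a function $\mathscr R(l)$ of the *shares* $l=L/m$ such that $\mathscr R_m(L)=\mathscr R(L/m)+o(1)$ uniformly in $L$. It also shows that the following limits exist:
$$\mathscr R^\star=\lim_{m\to\infty}\max_L\mathscr R_m(L),\qquad 
\mathscr R^{\rm prop}=\lim_{m\to\infty}\mathscr R_m(\eta|G_1|,\dots,\eta|G_p|).$$
Intersectional constraints achieve ratio 1 in this limit [14, Theorem 3.2], so their advantage is the factor $1/\mathscr R^\star$.

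Let $F$ be the distribution function of $\mathcal D$. The utility per capita from selecting the top $r$ fraction of a large pool is
$$g(r)=\int_0^rF^{-1}(1-u)\,du .$$
This function is continuous, increasing, and strictly concave on $[0,1]$. A lottery, which selects uniformly at random, has limiting ratio
$$\mathscr R^{\rm lot}=\eta\, g(1)/g(\eta).$$

## 3 Results

### 3.1 The Exact Advantage of Intersectional Constraints

Define
$$\varphi(x)=\Bigl(1-x+\frac xB\Bigr)B^x,\qquad S(B)=\max_{0\le x\le1}\varphi(x).$$
Convexity of $B^{-x}$ gives $\varphi\ge1$ on $[0,1]$, with equality only at the endpoints. Differentiating gives the closed form in Section 1.1.

**Theorem 3.1 (The worst-case advantage is Specht's ratio).** *Let $B>1$. Every $B$-bounded instance satisfies*
$$\mathscr R^\star\ge 1/S(B).$$
*For every $\varepsilon>0$, there is a $B$-bounded instance, with all bias parameters equal, for which $\mathscr R^\star\le 1/S(B)+\varepsilon$.*

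The guarantee comes from an explicit rule. Give each group $\ell$ a score bonus proportional to $\ln(1/\beta_\ell)$, and impose the group counts that these bonuses produce. The constant of proportionality is the root of one monotone equation.

*Dependence on the instance.* The guarantee does not depend on $p$, $\pi$, $\mathcal D$, or $\eta$. In the matching example these all depend on $B$ and $\varepsilon$. It has many groups and a small selection rate.

### 3.2 The Exact Guarantee of Proportional Constraints

Define
$$P(B)=\min_{0\le z\le1}\max\{z,\;B^z-(B-1)z\}.$$

**Theorem 3.2 (Worst case of proportional constraints).** *Let $B>1$. Every $B$-bounded instance satisfies $\mathscr R^{\rm prop}\ge P(B)$. For every $\varepsilon>0$, there is a $B$-bounded instance for which $\mathscr R^{\rm prop}\le P(B)+\varepsilon$.*

The table compares both constants with the trivial guarantee $1/B$ for unconstrained selection. Its first column corresponds to the example $\beta_1=0.9$, $\beta_2=0.8$ in [14].

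| | $B=1/0.72$ | $B=2$ | $B=3$ | $B=10$ |
|---|---|---|---|---|
| No constraints, $1/B$ | 0.720 | 0.500 | 0.333 | 0.100 |
| Proportional, $P(B)$ | 0.984 | 0.914 | 0.730 | 0.137 |
| Best non-intersectional, $1/S(B)$ | 0.987 | 0.942 | 0.862 | 0.538 |

*Dependence on $B$.* As $B\to1$, both $P(B)$ and $1/S(B)$ equal $1-\frac18\ln^2B+O(\ln^3B)$. So for mild bias, knowing only the group sizes costs nothing in the worst case, to leading order. As $B\to\infty$, we have $P(B)\sim1/B$ and $1/S(B)\sim e\ln B/B$.

### 3.3 Hardness of Doing Better

In the next two theorems all groups share one bias parameter $\beta$, and $\beta$, $\mathcal D$, and $\eta$ are fixed. The input is the population, given as a list of the nonempty intersections and their shares.

**Theorem 3.3 (Beating Specht's ratio is NP-hard).** *For all $B>1$ and $\varepsilon>0$, there exist $\beta$, $\mathcal D$, and $\eta$ such that it is NP-hard to distinguish $B$-bounded instances with*
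$$\mathscr R^\star\ge1-\varepsilon\qquad\text{from those with}\qquad \mathscr R^\star\le 1/S(B)+\varepsilon .$$

**Theorem 3.4 (Beating a lottery is NP-hard).** *For every utility distribution $\mathcal D$, selection rate $\eta$, bias $\beta\in(0,1)$, and $\varepsilon>0$, there is a constant $d$ with the following property. Among populations in which each candidate belongs to at most $d$ groups, it is NP-hard to distinguish those with*
$$\mathscr R^\star\ge1-\varepsilon\qquad\text{from those with}\qquad \mathscr R^\star\le\mathscr R^{\rm lot}+\varepsilon .$$

Both thresholds are optimal, by Theorem 3.1 and by the bound $\mathscr R^\star\ge\mathscr R^{\rm lot}$ (Section 5.1). The hardness extends to finding good constraints.

**Corollary 3.5.** *Assume $\mathrm P\ne\mathrm{NP}$. In the setting of Theorem 3.3, no polynomial-time algorithm finds, for every instance with $\mathscr R^\star\ge1-\varepsilon$, feasible shares $l$ with $\mathscr R(l)\ge1/S(B)+2\varepsilon$. The same holds in the setting of Theorem 3.4, with $\mathscr R^{\rm lot}$ in place of $1/S(B)$.*

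The near-optimal intersectional constraints of [14] can be read directly from the intersection sizes. Their advantage thus persists, in computational form, even where non-intersectional constraints could nearly match them.

### 3.4 Uniform Utilities

For uniform utilities on $[0,1]$, we have $\mathscr R^{\rm lot}=1/(2-\eta)$. The negative instances of Theorem 3.4 exist without any complexity assumption. So with many groups the value 8/9 in [14] falls to an infimum of $2/3$ at $\eta=1/2$, and of $1/2$ over all rates. When the total bias is small, the loss is very small.

**Proposition 3.6.** *Every $B$-bounded instance with uniform utilities on $[0,1]$ satisfies*
$$1-\mathscr R^\star\le\frac{(1-\eta)^2}{\eta(2-\eta)}\cdot\frac{(S(B)-1)^2}{4S(B)} .$$
*For fixed $\eta$ and $B\to1$, the last factor is $(1+o(1))\ln^4B/256$. In this regime the bound is attained, up to a factor $1+o(1)$, by two groups with $\beta_1=\beta_2=B^{-1/2}$ and four intersections of equal size.*

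For example, at $B=2$ and $\eta=1/2$ the loss is below 0.03%, for any number of groups.

## 4 Overview of Proofs

### 4.1 Proof Overview of Theorems 3.1–3.3

By duality, non-intersectional constraints act like an *additive* cutoff $a(\sigma)$ on observed utility. A candidate in $I_\sigma$ is selected when their latent utility exceeds $t_\sigma=a(\sigma)/\beta_\sigma$. The optimal selection uses one threshold for everyone. The policy maker must therefore approximate a multiplicative function by an additive one. The chord of the exponential does this within a factor $S(B)$, which gives the guarantee.

A matching example must also defeat a policy maker who gives up on some intersections to serve the others. We arrange groups in $k\times j$ arrays. Most candidates belong to the groups of one row, while a few belong to the groups of one column or to no group. The selection rate is so small that these few could fill every position, so their cutoffs must stay high. Additivity then forces a high cutoff on some row of almost every array, and that row is excluded entirely.

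We index the rows by the vertices of a hypergraph and the arrays by its edges. The rows that are served then form an almost independent set. A complete hypergraph gives Theorem 3.1, and a hard family of hypergraphs gives Theorem 3.3.

For Theorem 3.2, note that in the limit the optimal selection satisfies the proportional constraints. So the candidates chosen in its place have at least as much observed utility and at least as much total log-bias. These two inequalities determine the worst case.

### 4.2 Proof Overview of Theorem 3.4

Each candidate belongs to a fixed number of *test* groups and to $j$ *signal* groups, where $j$ is uniform in $[T]$. A good cutoff must be proportional to $\beta^j$, so the bonuses of the signal groups must differ from one another.

The test groups encode a Label Cover instance. If it is satisfiable, the bonuses can be chosen so that the tests almost always contribute a constant. Otherwise, any difference among the signal bonuses creates much larger random noise in the tests. The cutoff is then essentially affine in $j$, and an affine function tracks $\beta^j$ at only $O(\log T)$ points. Almost every intersection is therefore selected almost entirely or hardly at all, and such a selection is no better than a lottery.

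## 5 Proofs

### 5.1 Preliminaries

Let $r_\sigma\in[0,1]$ denote the fraction of $I_\sigma$ that is selected. For shares $l\ge0$, consider the program
$$\max_r\ \sum_\sigma\pi_\sigma\beta_\sigma g(r_\sigma)\quad\text{subject to}\quad\sum_\sigma\pi_\sigma r_\sigma=\eta,\qquad\sum_{\sigma\ni\ell}\pi_\sigma r_\sigma\ge l_\ell\quad(\ell\in[p]).\tag{1}$$
If it is feasible, it has a unique optimizer $r(l)$. Put
$$V(r)=\frac{\sum_\sigma\pi_\sigma g(r_\sigma)}{g(\eta)},\qquad\mathscr R(l)=V(r(l)).$$
Concavity gives $g(r)\ge r\,g(1)$, so $\mathscr R(l)\ge\mathscr R^{\rm lot}$.

The first lemma extends the two-group reduction of [14, Section 4.1]. Its rounding step is the argument of Cook et al. [7].

**Lemma 5.1.** *For a fixed instance, $\mathscr R_m(L)=\mathscr R(L/m)+o(1)$ uniformly over satisfiable $L$.*

*Proof.* Let $F_\sigma$ be the empirical distribution function of the latent utilities in $I_\sigma$. We have
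$$\int_0^1|F_\sigma^{-1}-F^{-1}|=\int_0^\infty|F_\sigma-F|.$$
This tends to 0 in expectation by dominated convergence, because $\mathbb E|F_\sigma-F|\le2(1-F)$. Hence, with probability $1-o(1)$, the top $k$ utilities in $I_\sigma$ sum to $|I_\sigma|\,g(k/|I_\sigma|)+o(m)$, for all $k$ and $\sigma$ at once. Likewise, the best $n$ candidates have total utility $m\,g(\eta)+o(m)$. Assume these events.

Let $y$ be the real vector of counts given by $r(L/m)$, and let $z$ be an integer vector of counts satisfying $L$. Consider the linear forms $d\mapsto d_\sigma$ and $d\mapsto\sum_{\sigma\ni\ell}d_\sigma$. Take the vectors $d$ with $\sum_\sigma d_\sigma=0$ on which every form has weakly the same sign as on $y-z$. They make up a rational cone, one of finitely many that do not depend on $m$ or $L$.

Write $y-z=\sum_ic_id^i$, with $c_i\ge0$ and fixed integer generators $d^i$ of this cone. The integer vector $z+\sum_i\lfloor c_i\rfloor d^i$ is within $O(1)$ of $y$. It is feasible, because the value of each form on it lies between the values on $z$ and on $y$.

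The decision maker selects the top candidates within each intersection. So the decision maker's rates $\tilde r$ are feasible for (1) and within $o(1)$ of optimal. By strict concavity and compactness, for two points of the cube at distance at least $\delta$, the objective at their midpoint exceeds the average of its two values by at least some $\delta'>0$, independent of the points. Since the midpoint of $\tilde r$ and $r(L/m)$ is feasible, $\tilde r=r(L/m)+o(1)$.

The realized ratio is thus $\mathscr R(L/m)+o(1)$. It always lies in $[0,1]$, so the same holds in expectation. ∎

A *cutoff* is a function
$$a(\sigma)=a_0-\sum_{\ell\in\sigma}\lambda_\ell,$$
with $a_0\in\mathbb R$ and *bonuses* $\lambda_\ell\ge0$. Its *thresholds* and *rates* are
$$t_\sigma=a(\sigma)/\beta_\sigma,\qquad r^a_\sigma=\Pr_{w\sim\mathcal D}[w>t_\sigma].$$
Note that $g(r^a_\sigma)=\mathbb E[w;w>t_\sigma]$. The cutoff is *balanced* if $\sum_\sigma\pi_\sigma r^a_\sigma=\eta$.

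If $a>0$ on the support of $\pi$, the total rate of $\kappa a$ decreases continuously from 1 to 0 as $\kappa$ runs over $(0,\infty)$. So some positive multiple of $a$ is balanced.

**Lemma 5.2.** *(a) If $a$ is balanced and $l_\ell=\sum_{\sigma\ni\ell}\pi_\sigma r^a_\sigma$ for all $\ell$, then $r(l)=r^a$.*

*(b) The limit $\mathscr R^\star$ exists, and $\mathscr R^\star=\sup_{l\text{ feasible}}\mathscr R(l)=\sup_{a\text{ balanced}}V(r^a)$.*

*Proof.* (a) The rate $r_\sigma^a$ is the unique maximizer of $\beta_\sigma g(r)-a(\sigma)r$ on $[0,1]$. Since $\lambda\ge0$, every feasible $r$ satisfies $\sum\pi_\sigma a(\sigma)r_\sigma\le\sum\pi_\sigma a(\sigma)r^a_\sigma$. Together these show that $r^a$ is optimal.

(b) Suppose $l$ is feasible and $l'\to l$ with $l'\le l$. Every limit point of $r(l')$ is feasible for $l$ and is at least as good as $r(l)$. Hence $r(l')\to r(l)$.

The program for $(1-\delta)l$ has the feasible point $(1-\delta)r(l)+\delta\eta\mathbf 1$ in the open cube. A concave program with affine constraints, a finite optimum, and a feasible point interior to its domain has Lagrange multipliers [16, Theorem 28.2]. These multipliers form a balanced cutoff $a$ with $r((1-\delta)l)=r^a$. Letting $\delta\to0$ and using (a), the two suprema are equal.

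Finally, let $N$ be the size of the support of $\pi$. For feasible $l$, the constraint $L_\ell=\max\{0,\lfloor ml_\ell\rfloor-N\}$ is satisfiable: round the counts of $r(l)$ up or down while keeping their sum. Also $L/m\to l$ from below. Lemma 5.1 now gives $\max_L\mathscr R_m(L)\to\sup_l\mathscr R(l)$. ∎

### 5.2 Proof of Theorem 3.1

**Step 1: The guarantee.** Let
$$x_\sigma=\sum_{\ell\in\sigma}\frac{\ln(1/\beta_\ell)}{\ln B}\in[0,1],$$
so that $\beta_\sigma=B^{-x_\sigma}$. Choose $\kappa>0$ to balance the cutoff $a(\sigma)=\kappa(1-x_\sigma+x_\sigma/B)$. Its thresholds satisfy
$$\kappa\le t_\sigma=\kappa\varphi(x_\sigma)\le\kappa S(B).\tag{2}$$

Draw $\sigma\sim\pi$ and $w\sim\mathcal D$ independently. The events $A=\{w>t_\sigma\}$ and $A^\star=\{w>F^{-1}(1-\eta)\}$ both have probability $\eta$. So $A\setminus A^\star$ and $A^\star\setminus A$ are equally likely. On the first, $w\ge\kappa$. On the second, $w\le\kappa S(B)$. Hence $\mathbb E[w;A]\ge\mathbb E[w;A^\star]/S(B)$, which says that $V(r^a)\ge1/S(B)$. Lemma 5.2 gives the guarantee.

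**Step 2: Populations from hypergraphs.** A *weighted hypergraph* has a rational probability distribution on its vertices and another on its edges. It is *$(\delta,\gamma)$-dense* if every vertex set of weight at least $\delta$ contains edges of total weight at least $\gamma$. A vertex set is *independent* if it contains no edge.

**Lemma 5.3.** *For every $B>1$ and rational $\delta\in(0,1/4)$, there is $k_0$ such that the following holds. For all $k\ge k_0$ and $\gamma\in(0,1]$, there exist $\mathcal D$, $\eta$, and a polynomial-time map from weighted $k$-uniform hypergraphs to populations. With all bias parameters equal to $B^{-1/k}$, the resulting instance is $B$-bounded, and:*

*(a) if the hypergraph is $(\delta,\gamma)$-dense, then $\mathscr R^\star\le1/S(B)+4\delta$;*

*(b) if it has an independent set of weight at least $1-2\delta$, then $\mathscr R^\star\ge1-4\delta$.*

*Proof.* Let $x^\star\in(0,1)$ maximize $\varphi$, and put
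$$j=\lfloor x^\star k\rfloor,\qquad H=\Bigl(1-\frac{j}{k-1}\Bigl(1-\frac1B\Bigr)\Bigr)B^{j/k}.$$
As $k\to\infty$, $H\to S(B)$. Choose $k_0$ so that $1\le j<k$, $H>1$, and $1/H\le1/S(B)+\delta$ for all $k\ge k_0$. Since $H<\varphi(j/k)$, there is $\zeta\in(0,1)$ with
$$H+\zeta<(1-\zeta)\,\varphi(j/k).\tag{3}$$

Choose a positive rational $\eta<\delta\gamma/j$. Under $\mathcal D$, a utility is *high* with probability $\eta$, and is then uniform on $[H,H+\zeta]$. Otherwise it is uniform on $[1-\zeta,1]$. Thus $g(\eta)\ge\eta H$.

The groups are the pairs $(v,i)$, with $v$ a vertex and $i\in[j]$. The population has three parts:

- The *rows* $R_v=\{v\}\times[j]$ share mass $1-2\delta$ according to the vertex weights.
- The *columns* $C_{e,i}=e\times\{i\}$ share mass $\delta$, with $e$ drawn from the edge weights and $i$ uniform.
- The empty set has mass $\delta$.

No candidate is in more than $k$ groups, so the instance is $B$-bounded.

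(a) Let $a$ be balanced. An intersection with threshold at most $1-\zeta$ is selected entirely, so such intersections have total mass at most $\eta$. Hence $a(\emptyset)>1-\zeta$. Moreover, the edges that have such a column have weight at most $\eta j/\delta<\gamma$. For any other edge $e$, additivity gives
$$\sum_{v\in e}a(R_v)=\sum_{i=1}^ja(C_{e,i})+(k-j)\,a(\emptyset)>(1-\zeta)\Bigl(\frac jB+k-j\Bigr).$$
So some $v\in e$ has $t_{R_v}=B^{j/k}a(R_v)>(1-\zeta)\varphi(j/k)$. By (3), this row has rate 0.

The vertices whose rows have positive rate therefore contain edges of weight less than $\gamma$. By density, these vertices have weight less than $\delta$. So the intersections with positive rate have mass at most $3\delta$, and the selected high candidates have mass at most $3\delta\eta$. Each of them has utility at most $H+1$, and every other candidate has utility at most 1. Thus
$$V(r^a)\le\frac{\eta+3\delta\eta H}{\eta H}\le\frac1{S(B)}+4\delta .$$

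(b) Let $Z$ be the independent set. Take $a_0=1$. Give $(v,i)$ the bonus $(1-1/B)/(k-1)$ if $v\in Z$, and 0 otherwise.

A column has at most $k-1$ vertices in $Z$, so its threshold is at least 1. The rows of $Z$ have threshold $H$, the other rows have threshold $B^{j/k}$, and $t_\emptyset=1$. So every rate is at most $\eta$, and the rows of $Z$ have rate exactly $\eta$.

Scaling $a$ by some $\kappa\in(0,1]$ balances it without lowering any rate. The rows of $Z$ alone then give $V\ge(1-2\delta)^2\ge1-4\delta$. ∎

**Step 3: The example.** Take the complete $k_0$-uniform hypergraph on $N=\lceil k_0/\delta\rceil$ vertices, with uniform weights. It is $(\delta,1/\binom N{k_0})$-dense. Lemma 5.3(a) with $4\delta\le\varepsilon$ completes the proof. ∎

### 5.3 Proof of Theorem 3.2

Write $h(z)=B^z-(B-1)z$. This function is strictly convex, and $h(0)=h(1)=1$.

**Step 1: The guarantee.** Let $r$ solve (1) for the proportional shares. Rescale utilities so that $F^{-1}(1-\eta)=1$. Draw $\sigma\sim\pi$ and an independent $U$ uniform on $[0,1]$. Put
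$$w=F^{-1}(1-U),\qquad y=1-x_\sigma,$$
with $x_\sigma$ as in Section 5.2. Then $B\beta_\sigma=B^y$.

The events $\{\eta<U\le r_\sigma\}$ and $\{r_\sigma<U\le\eta\}$ describe the candidates wrongly selected and wrongly rejected. They have equal probability. If it is 0, then $V(r)=1$. Otherwise, let $\mathbb E_+$ and $\mathbb E_-$ be the respective conditional expectations. We have $w\le1$ under $\mathbb E_+$ and $w\ge1$ under $\mathbb E_-$.

The constant vector $\eta\mathbf 1$ satisfies all constraints of (1) with equality. The optimality of $r$ and its feasibility therefore give, respectively,
$$\mathbb E_-[B^yw]\le\mathbb E_+[B^yw],\qquad\mathbb E_+[y]\le\mathbb E_-[y].$$
The second inequality uses that $x_\sigma$ is a nonnegative combination of group indicators.

Let $u=\mathbb E_+[w]\le1$, $W=\mathbb E_-[w]\ge1$, and $z=\min\{u,\mathbb E_+[y]\}$. For $w\ge1$ we have $B^yw\ge B^y+w-1$. For $w\le1$ we have $B^yw\le w+(B-1)\min\{y,w\}$. With Jensen's inequality, these give
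$$B^z+W-1\le\mathbb E_-[B^yw]\le\mathbb E_+[B^yw]\le u+(B-1)z .$$

Thus $W\le u+1-h(z)$. The function $1-h$ is concave and vanishes at 0, so $(1-h(z))/W\le1-h(z/W)$. Dividing by $W$, we obtain $u/W\ge h(z/W)$. Also $u/W\ge z/W$, and hence $u/W\ge P(B)$.

The two selections agree outside the two events, so $V(r)\ge u/W\ge P(B)$.

**Step 2: The example.** Let $z^\star$ attain the minimum in the definition of $P(B)$. Since $P(B)<1$, we have $0<z^\star<1$. Also $h(z^\star)=P(B)$, since otherwise decreasing $z^\star$ would lower the maximum.

Choose a rational $z=1-j/k$ slightly below $z^\star$, and then $\omega\in(0,1)$, such that
$$z<h(z)<z+(1-z)\omega<P(B)+\varepsilon .$$
With $x=j/k$, the middle inequality says
$$B^x(1-x+x\omega/B)>1.\tag{4}$$

Take $k$ groups, each with bias $B^{-1/k}$, and a small rational $\delta>0$. Put $\eta=\delta^3$, $\pi_{[k]}=\eta$, and $\pi_\emptyset=\delta$. Spread the remaining mass uniformly over the $j$-subsets of $[k]$. Each group then has mass $q=(1-\delta-\eta)x+\eta$. Under $\mathcal D$, a utility is uniform on $[1,1+\delta]$ with probability $\delta$, and otherwise uniform on $[\omega,\omega+\delta]$.

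Consider the rates $r_{[k]}=q$, $r_\emptyset=(1-q)\delta^2$, and 0 on the $j$-subsets. They have total $\eta$ and meet the proportional constraints with equality. For small $\delta$, the first two rates correspond to thresholds $t_{[k]}\in[\omega,\omega+\delta]$ and $t_\emptyset\in[1,1+\delta]$. The cutoff
$$a(\sigma)=\Bigl(1-\frac{|\sigma|}k\Bigr)t_\emptyset+\frac{|\sigma|}{k}\cdot\frac{t_{[k]}}B$$
has these two thresholds. By (4), its threshold on the $j$-subsets exceeds $1+\delta$ when $\delta$ is small. So $r=r^a$, and by Lemma 5.2(a) these rates solve (1).

Since $g(\eta)\ge\eta$, we get
$$\mathscr R^{\rm prop}\le(1-q)(1+\delta)+q(\omega+\delta)+\delta .$$
As $\delta\to0$, the right side tends to $z+(1-z)\omega<P(B)+\varepsilon$. ∎

### 5.4 Proof of Theorem 3.3

**Step 1: Label Cover.** An instance of Label Cover is a bipartite graph without isolated vertices, with a map $\phi_e:[s]\to[s]$ for each edge $e=(u,v)$. A labeling of the vertices by $[s]$ *satisfies* $e$ if $\phi_e$ sends the label of $u$ to the label of $v$.

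We use the following consequence of the PCP theorem [1] and parallel repetition [15]. *For every $\xi>0$ there is $s$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a $\xi$ fraction.* Necessarily $s\ge1/\xi$, because a random labeling satisfies a $1/s$ fraction on average.

A *probe* is a pair $(v,i)$ of a vertex and a label. Let $\nu$ be the distribution on probes in which $v$ is a random endpoint of a random edge and $i$ is uniform. A set $\Lambda$ of probes *covers* $e=(u,v)$ if, for some $i$, it contains both $(u,i)$ and $(v,\phi_e(i))$.

**Lemma 5.4.** *For every $K\ge1$ there is $s\ge K$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies all edges.*
- *No: every set $\Lambda$ that covers at least half of the edges has $\nu(\Lambda)\ge K/s$.*

*Proof.* Take $\xi=1/(65K^2)$. Suppose $\Lambda$ covers half of the edges and $\nu(\Lambda)<K/s$. The two endpoints of a random edge have, on average, fewer than $2K$ probes in $\Lambda$ between them. By Markov's inequality, at least a quarter of the edges are covered and have at most $8K$ such probes.

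Label each vertex by a random one of its probes in $\Lambda$, if it has any. Each of these edges is satisfied with probability at least $1/(16K^2)$. So some labeling satisfies a $1/(64K^2)>\xi$ fraction of the edges. ∎

Here and in Section 5.5, given $\delta\in(0,1/4)$, we take $K\ge5/\delta^2$ and $M=\lceil\delta s\rceil$. In the Yes case, the probes that agree with the satisfying labeling have measure $1/s$. So $M$ independent probes all avoid the labeling with probability at least
$$1-M/s\ge1-2\delta.\tag{5}$$

**Step 2: A hypergraph gap.**

**Lemma 5.5.** *For all $\delta\in(0,1/4)$ and $k_0$, there are $k\ge k_0$ and $\gamma>0$ such that it is NP-hard to distinguish weighted $k$-uniform hypergraphs with an independent set of weight at least $1-2\delta$ from $(\delta,\gamma)$-dense ones.*

*Proof.* Take $K$ so large that every $s\ge K$ satisfies $s\ge k_0$ and $s^{3-\delta s}\le\frac14(\delta/4)^s$. Put $k=s$ and $\gamma=\frac14(\delta/4)^s$.

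The vertices are the $M$-tuples of probes, weighted by $\nu^M$. For a probe $\alpha$, let $\nu_\alpha$ be the law of a tuple with $\alpha$ in a uniformly random position and independent draws from $\nu$ elsewhere.

To draw a hyperedge, pick a random Label Cover edge $e=(u,v)$. Independently for each $i\in[s]$, choose $\alpha_i\in\{(u,i),(v,\phi_e(i))\}$ by a fair coin, and draw $\tau_i\sim\nu_{\alpha_i}$. Output $\{\tau_1,\dots,\tau_s\}$, conditioned on the tuples being distinct. Every atom of $\nu$ is at most $1/s$, so the conditioning removes probability at most $s^2s^{1-M}\le\gamma$. Since $s$ and $M$ are constants, the construction takes polynomial time.

In the Yes case, let $Z$ be the set of tuples that avoid the labeling. By (5), it has weight at least $1-2\delta$. If $i$ is the label of $u$, both choices of $\alpha_i$ agree with the labeling, so $\tau_i\notin Z$. Hence $Z$ is independent.

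In the No case, let $Z$ have weight $z\ge\delta$. Put $\Lambda=\{\alpha:\nu_\alpha(Z)<z/2\}$ and $q=\nu(\Lambda)$. Let $Y$ be the fraction of entries of a random tuple that lie in $\Lambda$. Then $\mathbb EY=q$, $\operatorname{Var}Y\le q/M$, and
$$\mathbb E[Y;Z]=\sum_{\alpha\in\Lambda}\nu(\alpha)\nu_\alpha(Z)\le qz/2 .$$
By Cauchy–Schwarz,
$$qz/2\le\mathbb E[q-Y;Z]\le\sqrt{qz/M}.$$
Hence $q\le4/(zM)\le4/(\delta^2s)<K/s$, and $\Lambda$ leaves at least half of the edges uncovered.

For an uncovered edge, each $\alpha_i$ lies outside $\Lambda$ with probability at least $1/2$. In that event, $\tau_i\in Z$ with probability at least $\delta/2$. Before conditioning, all the $\tau_i$ therefore lie in $Z$ with probability at least $\frac12(\delta/4)^s=2\gamma$. After conditioning, this probability is at least $\gamma$. ∎

Theorem 3.3 follows by composing Lemmas 5.5 and 5.3, with $4\delta\le\varepsilon$. ∎

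### 5.5 Proof of Theorem 3.4

The continuous function $g(r)-r\,g(1)$ vanishes at $r=0$ and $r=1$. So there is $C>1$ such that it is at most $\varepsilon g(\eta)/2$ whenever $r=\Pr[w>t]$ with $t\notin[1/C,C]$. Every balanced cutoff then satisfies
$$V(r^a)\le\mathscr R^{\rm lot}+\frac\varepsilon2+\frac{g(1)}{g(\eta)}\Pr_{\sigma\sim\pi}\bigl[t_\sigma\in[1/C,C]\bigr].\tag{6}$$

Choose $\delta$, the reciprocal of an integer, such that
$$2\delta<\min\{\eta,1-\eta\},\qquad (1-2\delta)(1-2\delta/\eta)\ge1-\varepsilon,\qquad 6\delta\,g(1)/g(\eta)\le\varepsilon/2 .$$
Choose $T$ with $2+\log_{1/\beta}(4C^2T)\le\delta T$. Take a Label Cover instance from Lemma 5.4, with $K=5/\delta^2$ and $M=\lceil\delta s\rceil$. Put $c=1/(4s^2)$.

**Step 1: A system of linear forms.** For each $h\in[T]$, introduce a variable $y_h$, and a variable $x_{h,v,i}$ for every probe $(v,i)$. An edge $e=(u,v)$ has the forms
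$$y_h-\sum_{i}x_{h,u,i},\qquad x_{h,v,i'}-\sum_{i:\,\phi_e(i)=i'}x_{h,u,i}\qquad(h\in[T],\ i'\in[s]).$$
A probe $(v,i)$ has the forms $x_{h,v,i}$ for $h\in[T]$. A *bundle* is the list of all forms of $M$ independent random edges and $M$ independent probes drawn from $\nu$. Its length is the constant $b=TM(s+2)$.

**Lemma 5.6.** *In the No case, let $z$ be any real assignment to the variables, with $\Delta=\max_h|z(y_h)|>0$. With probability at least $1-\delta$, a bundle contains a form $f$ with $|f(z)|\ge c\Delta$.*

*Proof.* Fix $h$ with $|z(y_h)|=\Delta$, and let $\Lambda=\{(v,i):|z(x_{h,v,i})|\ge c\Delta\}$.

Suppose all forms of an edge $e=(u,v)$ have absolute value below $c\Delta$. Then $|\sum_iz(x_{h,u,i})|\ge3\Delta/4$. So for some $i'$, the part of this sum over $\phi_e^{-1}(i')$ has absolute value at least $3\Delta/(4s)$. One of its terms has absolute value at least $3\Delta/(4s^2)\ge c\Delta$. Also $|z(x_{h,v,i'})|\ge3\Delta/(4s)-c\Delta\ge c\Delta$. Thus $\Lambda$ covers $e$.

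If $\Lambda$ covers fewer than half of the edges, the bundle lacks the required form with probability at most $2^{-M}$. Otherwise $\nu(\Lambda)\ge K/s$, and all the probes miss $\Lambda$ with probability at most $e^{-KM/s}$. Both bounds are at most $2^{-\delta K}\le\delta$. ∎

**Step 2: The population.** Give every variable $x$ a *twin* $\bar x$. The variables $y_h$ share one twin $o$, and all other twins are distinct.

Each form can be written as $f=x-\sum_{x'\in N}x'$ with $|N|\le s$. Its two *sides* are
$$\{x\}\cup\{\bar x':x'\in N\}\cup D_f\qquad\text{and}\qquad\{\bar x\}\cup N\cup D_f .$$
Here $D_f$ consists of $s+1-|N|\ge1$ new symbols used only by $f$. Each side has exactly $s+2$ elements.

A *layer* has one group for every variable, twin, and new symbol. We use $Q$ disjoint layers, where $Q$ is a large constant multiple of $1/\delta$, fixed in Step 4. The population $\pi$ is the law of the following random set $\sigma$.

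1. Independently draw a bundle, a uniform *signal layer* $q^\star\in[Q]$, and a uniform $j\in[T]$.
2. From layer $q^\star$, include the groups $y_1,\dots,y_j$.
3. For every other layer, independently pick a uniform form from the bundle and a uniform side of it. Include that layer's copy of the side.

Then $|\sigma|=(Q-1)(s+2)+j$, which is at most a constant $d$. Hence $\beta_\sigma=\theta\beta^j$, where $\theta=\beta^{(Q-1)(s+2)}$. The experiment has polynomially many outcomes, so $\pi$ can be listed in polynomial time.

**Step 3: The Yes case.** Put $z(y_h)=\beta^{h-1}-\beta^h\in(0,1)$. Put $z(x_{h,v,i})=z(y_h)$ if $i$ is the label of $v$, and 0 otherwise. All edge forms vanish at $z$. By (5), all forms of the bundle vanish with probability at least $1-2\delta$.

In every layer, give each variable $x$ the bonus $z(x)$. For each form $f=x-\sum_{x'\in N}x'$, give one element of $D_f$ the bonus $1-z(x)$. All other bonuses are 0. The two sides of $f$ then have total bonus $1$ and $1-f(z)$.

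Take $a_0=Q$. Whenever all forms of the bundle vanish,
$$a(\sigma)=Q-(Q-1)-\sum_{h\le j}(\beta^{h-1}-\beta^h)=\beta^j .$$
So intersections of total mass at least $1-2\delta$ share the threshold $1/\theta$.

The total rate of $\kappa a$ is continuous in $\kappa>0$. Its limit is at least $1-2\delta>\eta$ as $\kappa\to0$, and at most $2\delta<\eta$ as $\kappa\to\infty$. So some multiple is balanced, and under it the common rate of these intersections is at least $\eta-2\delta$. By concavity,
$$\mathscr R^\star\ge(1-2\delta)\frac{g(\eta-2\delta)}{g(\eta)}\ge(1-2\delta)\Bigl(1-\frac{2\delta}\eta\Bigr)\ge1-\varepsilon .$$

**Step 4: In the No case, every cutoff is nearly affine in $j$.** Fix a cutoff $a$, and write $\lambda_q(\cdot)$ for its bonuses in layer $q$. Define
$$z_q(x)=\lambda_q(x)-\lambda_q(\bar x),\qquad\Delta_q=\max_h|z_q(y_h)| .$$
In layer $q$, the total bonuses of the two sides of $f$ differ by $f(z_q)$.

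Let $A$ be $a_0$ minus the total bonus of the sides included in $\sigma$. Put $u_j=A-j\lambda_{q^\star}(o)$ and $\Delta=\Delta_{q^\star}$. Then $A$ does not depend on $j$, and
$$|a(\sigma)-u_j|=\Bigl|\sum_{h\le j}z_{q^\star}(y_h)\Bigr|\le T\Delta.\tag{7}$$
We claim that
$$\Pr\bigl[|u_j|<2T\Delta\bigr]\le5\delta.\tag{8}$$

Call the $\delta Q$ layers with the largest $\Delta_q$ *heavy*, breaking ties arbitrarily. The signal layer is heavy with probability $\delta$. Fix a signal layer that is not heavy. We may assume $\Delta>0$, since otherwise the event in (8) is empty.

Call a form $f$ *large for layer $q$* if $|f(z_q)|\ge c\Delta$. Every heavy layer has $\Delta_q\ge\Delta$. By Lemma 5.6 and Markov's inequality, with probability at least $1-2\delta$, at least half of the heavy layers have a large form in the bundle.

Given such a bundle, each of these layers independently picks a large form with probability at least $1/b$. Let $N_0=(5T/(c\delta))^2$. Choose $Q$ so large that at least $N_0$ layers pick a large form with probability at least $1-\delta$. This choice depends only on $\delta$, $b$, and $N_0$.

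Now condition on everything except the sides chosen in those layers. Then $u_j$ is a constant plus a sum of at least $N_0$ terms with independent uniform signs. Each term has absolute value at least $c\Delta/2$.

Erdős's Littlewood–Offord inequality [10] states that a sum of $k$ independently and uniformly signed terms, each of absolute value at least $\rho$, lies in a given open interval of length $2\rho$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. The interval $(-2T\Delta,2T\Delta)$ is covered by $5T/c$ open intervals of length $c\Delta$. So it contains $u_j$ with probability at most $\delta$.

The four error probabilities sum to $5\delta$, which proves (8).

**Step 5: An affine function rarely tracks an exponential.** Suppose that $|u_j|\ge2T\Delta$ and $t_\sigma\in[1/C,C]$. By (7), $u_j$ lies between $\frac23a(\sigma)$ and $2a(\sigma)$. Hence
$$\frac1{2C}\le\frac{u_j}{\theta\beta^j}\le2C.\tag{9}$$

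Fix all random choices except $j$, and let $J$ be the set of $j\in[T]$ that satisfy (9). If $|J|\ge3$, let $j_1$ be its smallest element and $j_2<j_3$ its two largest. Since $u_j$ is affine in $j$ and $u_{j_3}>0$,
$$u_{j_2}\ge\frac{j_3-j_2}{j_3-j_1}\,u_{j_1}\ge\frac{u_{j_1}}T .$$
By (9), $\beta^{j_2-j_1}\ge1/(4C^2T)$. So in all cases $|J|\le2+\log_{1/\beta}(4C^2T)\le\delta T$.

Together with (8), this gives $\Pr[t_\sigma\in[1/C,C]]\le6\delta$. By (6) and Lemma 5.2, $\mathscr R^\star\le\mathscr R^{\rm lot}+\varepsilon$. ∎

### 5.6 Proof of Corollary 3.5

It suffices to estimate $\mathscr R(l)$ within $\varepsilon/3$ in polynomial time. Running the supposed algorithm and evaluating its output would then distinguish the two cases, because $\mathscr R(l)\le\mathscr R^\star$ for every feasible $l$.

In both settings, $g$ is fixed and the instances are $B$-bounded for a constant $B$. Replace $g$ by a fixed rational concave piecewise linear function within $\xi$ of it. Then (1) becomes a linear program. Solving it tests feasibility and gives rates $\hat r$ whose true objective is within $2\xi$ of optimal.

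For $\delta>0$, let $\omega(\delta)>0$ be the minimum of $g(\frac{r+r'}2)-\frac{g(r)+g(r')}2$ over $|r-r'|\ge\delta$. The midpoint of $\hat r$ and $r(l)$ is feasible. So the intersections with $|\hat r_\sigma-r_\sigma(l)|\ge\delta$ have mass at most $B\xi/\omega(\delta)$. Hence
$$|V(\hat r)-\mathscr R(l)|\le\frac{g(\delta)+g(1)B\xi/\omega(\delta)}{g(\eta)} .$$
Choose $\delta$ and then $\xi$ small, and evaluate $V(\hat r)$ using the same approximation of $g$. ∎

### 5.7 Proof of Proposition 3.6

Here $g(r)=r-r^2/2$. For rates with mean $\eta$ under $\pi$,
$$1-V(r)=\frac{\operatorname{Var}_\pi(r)}{\eta(2-\eta)} .$$

Use the cutoff in (2). The numbers $1-r_\sigma^a=\min\{1,t_\sigma\}$ have mean $\mu=1-\eta$. They lie in $[\kappa,\kappa S(B)]$, since balance forces $\kappa<1$. So
$$\operatorname{Var}_\pi(r^a)\le(\mu-\kappa)(\kappa S(B)-\mu)\le\mu^2\frac{(S(B)-1)^2}{4S(B)},$$
where the last step maximizes over $\kappa$. This proves the bound. Its asymptotic form follows from $\ln\varphi(x)=\frac12x(1-x)\ln^2B+O(\ln^3B)$.

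Now take the two-group instance with $\beta=B^{-1/2}$, and any balanced cutoff. If some threshold is outside $[0,1]$, then some rate is 0 or 1. The variance is then at least the constant $\min\{\eta,1-\eta\}^2/4$.

Otherwise $r_\sigma=1-t_\sigma$ for all $\sigma$. Put $d_\sigma=r_\sigma-\eta$. Additivity of the cutoff gives
$$d_\emptyset-\beta d_{\{1\}}-\beta d_{\{2\}}+\beta^2d_{\{1,2\}}=(1-\eta)(1-\beta)^2 .$$
By Cauchy–Schwarz,
$$\operatorname{Var}_\pi(r)=\frac14\sum_\sigma d_\sigma^2\ge\frac{(1-\eta)^2(1-\beta)^4}{16}=(1+o(1))\,\frac{(1-\eta)^2\ln^4B}{256}.\qquad∎$$

## 6 Conclusions, Limitations, and Future Work

For large pools with independent, identically distributed utilities and multiplicative bias at most $B$, the worst-case advantage of intersectional constraints is exactly Specht's ratio. The same constant limits what an efficient policy maker can guarantee with non-intersectional constraints, unless P = NP.

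Our analysis has several limitations. The pool size tends to infinity with the instance fixed, and we give no rate of convergence. The extremal populations have many groups and some very small intersections, and the constant $d$ in Theorem 3.4 is large. We do not determine the worst case for a fixed pair $(p,B)$, and we do not address whether 8/9 is tight for two groups. It also remains open whether some rule that ignores the bias and the distribution has a better worst case than $P(B)$.

Finally, our guarantees concern total utility. In the example for Theorem 3.1, almost all candidates belong to intersections whose limiting selection rate is zero, however mild the bias. A utility ratio close to 1 is therefore no evidence that the intersections are treated fairly, a concern also raised for quotas in [5, 17].
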